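# Density estimation in $\mathbb L^1$ at the critical Besov smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax $\mathbb L^1$ risk for densities on $\mathbb R^d$ in a Besov ball $B^\alpha_{p,r}$ of large enough radius on the critical line $\alpha=d(1/p-1)$, $p<1$. The densities may be unbounded and have unbounded support. The exponent of the rate depends on the third index $r$ and on the definition of the ball. With moduli of smoothness, the rate is $n^{-\min\{(1-p)/(2-p),\,1-r\}}$ for $r<1$, and the risk does not tend to zero for $r\ge1$. With wavelet coefficients and $r<\infty$, the exponent is $(1-p)/(\max\{r,1\}+1-p)$, and a logarithmic factor appears only for $r=1$. One estimator attains all these rates, given an upper bound on $\alpha$. It also applies above the critical line, where it gives the exact rate in a case left open by Sart. We do not provide an efficient algorithm for it.

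## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R^d$. We study the minimax risk

$$\mathcal R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_1$$

when $\mathcal F$ is a Besov ball with indices $\alpha,p,r$.

This question is usually considered for $\alpha>d(1/p-1)_+$, where $r$ has no effect on the exponent of the rate. We refer to [DJKP96, Bir06, Sar21] for compact supports and to [JLL04, GL14] for unbounded ones. On the real line, Sart [Sar23] obtained rates without superfluous logarithms under a tail condition. He also exhibited a discontinuity. For compactly supported densities and $p<1$, the rate is $n^{-\alpha/(2\alpha+1)}$ for every $\alpha>1/p-1$. Yet the risk does not tend to zero when $\alpha=1/p-1$ and $r=\infty$.

The line $\alpha=d(1/p-1)$ has a special status. The $\mathbb L^1$ loss does not depend on the unit in which the data are measured, and this line is the only place where the Besov seminorm shares that invariance. A critical ball therefore gives no information on the location or the scale of the features of $f$. Its elements need not lie in any $\mathbb L^{1+\varepsilon}$, and the number of relevant resolutions can be a power of $n$.

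We know of one positive result on this line, for $d=1$ and $r\le p$. There, Petrushev's theorem [Pet88] and the risk bounds for free-knot piecewise polynomials [CDSS14, ADLS17] combine to give the rate $n^{-\alpha/(2\alpha+1)}$. We show in Section 3.6 that those bounds are off by a power of $n$ when $p<r<1$.

This paper treats the whole critical line in every dimension. Put $\gamma_0=(1-p)/(2-p)$, which is the classical exponent $\alpha/(2\alpha+d)$ on this line. For large enough radii, the minimax rates are as follows.

| Third index | Ball defined by moduli of smoothness | Ball defined by wavelets |
|---|---|---|
| $r\le 1/(2-p)$ | $n^{-\gamma_0}$ | $n^{-\gamma_0}$ |
| $1/(2-p)<r<1$ | $n^{-(1-r)}$ | $n^{-\gamma_0}$ |
| $r=1$ | no convergence | $(\log n/n)^{\gamma_0}$ |
| $1<r<\infty$ | no convergence | $n^{-(1-p)/(r+1-p)}$ |
| $r=\infty$ | no convergence | no convergence |

The discontinuity of [Sar23] thus hides a continuous range of polynomial rates. The two definitions of the space are known to differ on this line [Sch09], and the table shows that they lead to different statistical problems. We also find the exact rate for every $r$ under a scale-free condition on the peaks and tails of $f$ (Theorem 1).

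All the upper bounds follow from one oracle inequality that holds for every density. It splits the risk according to the *heights* taken by $f$. Above the critical line, it yields in every dimension the exponents of [Sar23] for Besov balls with a strong tail condition. For $1/2<p<1$, $r=\infty$ and $\alpha=d(1-p)/(2p-1)$, it gives the exact rate $n^{-(1-p)}(\log n)^{2-1/p}$. Sart had an upper bound with a factor $\log n$ for $d=1$, and left its optimality open.

Several ingredients come from earlier work. The tests belong to the total variation methods of [DL01, Bar21], and the form of the penalized criterion is that of [BB18]. Freezing one of the two compared functions is an idea used in [BB18, BHM22]. Grouping terms by noise level, and charging them according to their number, is the principle of [Sar23]; see also [BM00]. The new step is the grouping by heights, which lets us sum over all resolutions without loss.

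The estimator is defined in Section 2 and the results are stated in Section 3. The upper bounds are proved in Section 4 and the lower bounds in the appendix.

Throughout, $n\ge2$, $P$ is the law of $X_1$, and $|A|$ is the Lebesgue measure of $A$. We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on the fixed parameters of the statement at hand, and never on $n$ or $f$. We write $x\asymp y$ when $x\lesssim y\lesssim x$.

## 2. Estimation procedure

### 2.1. Polynomials on nested cubes

Fix an integer $k\ge1$, and let $\mathcal V$ be the space of polynomials of degree less than $k$ in each variable. Let $\mathcal D_j$, $j\in\mathbb Z$, be the set of half-open dyadic cubes of side $2^{-j}$. The elements of $\mathbb H=\{2^i,\ i\in\mathbb Z\}$ are called heights, and sums over $h$ always run over $\mathbb H$.

A *candidate* is a finite family $\mathcal Q$ of dyadic cubes, each carrying a height $h_Q$ and a polynomial $\pi_Q\in\mathcal V$ with rational coefficients. Let $\pi_Q^-$ be the polynomial of the smallest cube of $\mathcal Q$ strictly containing $Q$, or $0$ if there is none. We require

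$$\sup_Q|\pi_Q|<h_Q,\qquad \sup_Q|\pi_Q^-|<h_Q .$$

The candidate defines the function

$$g=\sum_{Q\in\mathcal Q}(\pi_Q-\pi_Q^-)1_Q .$$

Thus $g(x)=\pi_Q(x)$ for the smallest $Q\in\mathcal Q$ containing $x$. We use the letter $g$ for both the candidate and the function, and denote by $\mathcal G$ the countable set of candidates.

The mass of an integrable function $u$ near height $h$ is measured by

$$m_h(u)=\int\min\{u^2/h,\,h\}.$$

Pointwise inequalities give

$$m_h(u+v)\le2m_h(u)+2m_h(v),\qquad \tfrac12\|u\|_1\le\sum_hm_h(u)\le4\|u\|_1. \tag{1}$$

### 2.2. Outline

An empirical wavelet coefficient on a cube $Q$ has a variance governed by $P(Q)$. If $Q$ contains a narrow and heavy peak, this variance is large even though $f$ is low on most of $Q$. On the critical line, one peak can spoil arbitrarily many resolutions in this way.

We instead compare two candidates $g,g'$ through the sign of $g-g'$. Replacing $\pi_Q^-$ by $\pi_Q$ on $Q$ cannot change this sign at points where $|g'|>h_Q$. The peak is therefore invisible to all cubes of lower height. The noise attached to a cube is then governed by $h_Q|Q|$, and the cost of locating the cube by $m_{h_Q}(f)$.

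### 2.3. The estimator

For $g\in\mathcal G$, let $k_{h,j}$ be the number of cubes of $\mathcal Q\cap\mathcal D_j$ with height $h$. Set

$$A_h(g)=n^{-1/2}\sum_{j\in\mathbb Z}k_{h,j}^{3/4}\,(h2^{-jd})^{1/4},$$

$$\operatorname{pen}(g)=\sum_{Q\in\mathcal Q}\Big(\frac1n+\sqrt{\frac{h_Q|Q|}{n}}\Big)+\sum_h\Big(A_h(g)\,m_h(g)^{1/4}+A_h(g)^{4/3}\Big).$$

Draw an independent Poisson variable $N$ with mean $n/2$. If $N>n$, set $\hat f=0$. Otherwise, put $P_n=(2/n)\sum_{i\le N}\delta_{X_i}$ and

$$T(g,g')=\int\operatorname{sign}(g'-g)\,dP_n-\int\operatorname{sign}(g'-g)\,\frac{g+g'}2 ,$$

$$\operatorname{crit}(g)=\kappa\operatorname{pen}(g)+\sup_{g'\in\mathcal G}\big\{T(g,g')-\kappa\operatorname{pen}(g')\big\}.$$

The estimator $\hat f$ is the first candidate, in a fixed enumeration, such that $\operatorname{crit}(\hat f)\le\inf_{\mathcal G}\operatorname{crit}+1/n$. The constant $\kappa$ depends only on $d$ and $k$, and is fixed in the proof of Theorem 6. Averaging over $N$ removes the randomization without increasing the risk.

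## 3. Theoretical results

### 3.1. Classes of functions

Let $0<\alpha<k$ and $p,r\in(0,\infty]$. With $\Delta^k_y$ the difference operator of order $k$, put $\omega_k(f,x)_p=\sup_{|y|\le x}\|\Delta_y^kf\|_p$ and

$$|f|_{\alpha,p,r}=\Big\|\big(2^{j\alpha}\omega_k(f,2^{-j})_p\big)_{j\in\mathbb Z}\Big\|_{\ell^r}.$$

The ball $\mathcal B^\alpha_{p,r}(R)$ consists of the densities such that $\|f\|_p+|f|_{\alpha,p,r}\le R$. This is the definition used in [Sar23, Section 3.4] for $r=\infty$.

Now take an orthonormal wavelet basis with compact supports and of class $C^k$. Let $\beta_j$ be the sequence of coefficients of $f$ at level $j\ge0$, and $\beta_{-1}$ that of its scaling coefficients. The ball $\mathcal W^\alpha_{p,r}(R)$ consists of the densities such that

$$\Big\|\big(2^{j(\alpha+d/2-d/p)}\|\beta_j\|_{\ell^p}\big)_{j\ge-1}\Big\|_{\ell^r}\le R .$$

For regular enough wavelets, this quasi-norm describes the Besov space defined by Fourier analysis [Tri06].

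Finally, for $\theta\in(0,1]$ we use the Lorentz quasi-norm

$$\|f\|_{1,\theta}=\Big(\sum_h\big(h\,|\{f>h\}|\big)^\theta\Big)^{1/\theta}.$$

It limits the number of heights over which the mass of $f$ is spread, and so controls peaks and tails together. It is finite, for instance, if $\int f|\log f|^b<\infty$ for some $b>1/\theta-1$.

### 3.2. Minimax rates on the critical line

In Sections 3.2 and 3.3, we assume

$$0<p<1,\qquad \alpha=d(1/p-1)<k,\qquad \gamma_0=\frac{1-p}{2-p}.$$

**Theorem 1.** *Let $\theta\in(0,1)$, $r\in[\theta,\infty]$ and $R,M>0$. Let $\mathcal F$ be the class of densities such that $|f|_{\alpha,p,r}\le R$ and $\|f\|_{1,\theta}\le M$. Then*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_1\lesssim n^{-\gamma},\qquad \gamma=\min\Big\{\gamma_0,\ \frac{(1-p)(1-\theta)}{1-p\theta/r}\Big\}.$$

For $r=\infty$, a logarithmic moment therefore restores a polynomial rate on the class where [Sar23, Proposition 4] rules out uniform consistency. For $r<1$, no extra condition is needed.

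**Corollary 2.** *If $r<1$, then, uniformly over the densities such that $|f|_{\alpha,p,r}\le R$, and in particular over $\mathcal B^\alpha_{p,r}(R)$,*

$$\mathbb E\|\hat f-f\|_1\lesssim n^{-\min\{\gamma_0,\,1-r\}}.$$

The exponent $1-r$ has a simple origin. A family of $L$ peaks of mass $1/n$, at $L$ different scales, has a seminorm of order $L^{1/r}/n$. The ball thus contains about $n^r$ such peaks, each of which is missed with probability bounded away from zero.

### 3.3. Balls defined by wavelets

**Theorem 3.** *Let $r<\infty$ and $R>0$. Then*

$$\sup_{f\in\mathcal W^\alpha_{p,r}(R)}\mathbb E\|\hat f-f\|_1\lesssim
\begin{cases}
n^{-\gamma_0}&\text{if } r<1,\\
(\log n/n)^{\gamma_0}&\text{if } r=1,\\
n^{-(1-p)/(r+1-p)}&\text{if } r>1.
\end{cases}$$

When $r>1$, the wavelet condition alone does not bound the $\mathbb L^1$ norm of a signed function. The result relies on the positivity of $f$.

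### 3.4. Above the critical line

For $p\in(0,\infty]$, we use the notation

$$a=\frac\alpha d,\qquad s=a+1-\frac1p,\qquad t=\frac1{p(2a+1)}.$$

**Theorem 4.** *Let $d(1/p-1)_+<\alpha<k$, $\theta\in(0,1)\cap(0,p]$, $R,M>0$ and $\theta_0=a/(2a+1-1/p)$. Uniformly over the densities $f\in\mathcal B^\alpha_{p,\infty}(R)$ such that $\int f^\theta\le M$,*

$$\mathbb E\|\hat f-f\|_1\lesssim
\begin{cases}
n^{-a/(2a+1)}&\text{if }\theta<\theta_0,\\
n^{-a/(2a+1)}(\log n)^{t}&\text{if }\theta=\theta_0,\\
n^{-a(1-\theta)/(a+1-\theta/p)}&\text{if }\theta>\theta_0.
\end{cases}$$

For $d=1$, these are the exponents of [Sar23], whose strong tail condition implies $\int f^\theta\le M$ by Jensen's inequality. We do not treat the weak classes of that paper.

When $p<1$, the tail condition with $\theta=p$ holds on the whole ball. The case $\theta_0=p$ corresponds to $a=(1-p)/(2p-1)$ and $t=2-1/p$. It is the only case of Theorem 4 for which we prove a matching lower bound.

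### 3.5. Lower bounds

**Proposition 5.** *Let $p<1$. The following holds when $R$, $M$ and then $n$ are large enough.*

1. *The bounds of Theorem 1, Corollary 2 and Theorem 3 are of the order of the minimax risk. This remains true if the densities are required to be supported in $[-1,1]^d$.*
2. *If $\alpha=d(1/p-1)$, then $\mathcal R_n(\mathcal B^\alpha_{p,r}(R))\gtrsim1$ for $r\ge1$, and $\mathcal R_n(\mathcal W^\alpha_{p,\infty}(R))\gtrsim1$.*
3. *If $p>1/2$ and $\alpha=d(1-p)/(2p-1)$, then $\mathcal R_n(\mathcal B^\alpha_{p,\infty}(R))\asymp n^{-(1-p)}(\log n)^{2-1/p}$.*

### 3.6. About free-knot methods and computation

Let $d=1$, and let $\sigma_D(f)$ be the $\mathbb L^1$ distance from $f$ to the piecewise polynomials with $D$ pieces and degree less than $k$. The bounds of [CDSS14, ADLS17] are of order $\sigma_D(f)+\sqrt{D/n}$. They cannot give Corollary 2 when $p<r<1$.

To see this, split $[0,1]$ into $L$ equal intervals. On a smooth background that is constant on $[0,1]$, place in the $i$-th interval a smooth peak of mass $\delta\asymp L^{-1/r}$ and width $\varepsilon2^{-i}/L$. The seminorm is bounded uniformly in $L$, as in the proof of Lemma 4 below.

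A polynomial whose $\mathbb L^1$ norm on such an interval is at most $2\delta$ puts mass $O(\varepsilon\delta)$ under the peak. For small $\varepsilon$, each interval without a knot therefore contributes an error of order at least $\delta$. With $L\asymp n^{r/(2-r)}$, we get

$$\inf_D\big\{\sigma_D(f)+\sqrt{D/n}\big\}\gtrsim\min\big\{L\delta,\sqrt{L/n}\big\}\asymp n^{-(1-r)/(2-r)}.$$

This exponent is smaller than $\min\{\gamma_0,1-r\}$.

On the other hand, the procedures of [ADLS17, Sar23] run in nearly linear time, whereas $\hat f$ is defined by an optimization over $\mathcal G$. We do not know a fast estimator with the same guarantees.

## 4. Proofs of the upper bounds

We first state two non-asymptotic bounds.

**Theorem 6.** *For a suitable $\kappa=\kappa(d,k)$ and every density $f$,*

$$\mathbb E\|\hat f-f\|_1\lesssim\inf_{g\in\mathcal G}\big\{\|f-g\|_1+\operatorname{pen}(g)\big\}+\varepsilon_n(f),$$

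*where $\varepsilon_n(f)=\sum_h\min\{m_h(f),\sqrt{m_h(f)/n}\}$. The implied constant depends only on $d$ and $k$.*

**Theorem 7.** *Let $p\in(0,\infty]$ and $0<\alpha<k$ be such that $s\ge0$, and let $q\in(0,1)\cap(0,p]$. Let $f$ be a density, locally in $\mathbb L^p$, with $|f|_{\alpha,p,\infty}<\infty$. Put*

$$\mu_h=\int\min\{f^2/h,\ h^{1-q}f^q\}.$$

*There are numbers $\rho_h\ge0$ such that $\|\rho\|_{\ell^r}\lesssim|f|_{\alpha,p,r}$ for all $r\in[p,\infty]$, and*

$$\mathbb E\|\hat f-f\|_1\lesssim\sum_h\min\Big\{\mu_h,\ \mu_h^{1-t}\big(\rho_hh^{-s}\big)^{\frac1{2a+1}}n^{-\frac a{2a+1}}+\sqrt{\frac{\mu_h}n}\Big\}. \tag{2}$$

Under these assumptions, $t<1$, $m_h(f)\le\mu_h$ and $\sum_h\mu_h\lesssim1$.

### 4.1. Proof of Theorem 6

By (1) and the subadditivity of $x\mapsto\min\{x,\sqrt{x/n}\}$, we have $\varepsilon_n(f)\ge1/(2\sqrt n)$. The event $\{N>n\}$ has probability at most $e^{-n/6}$, and the loss equals $1$ on it. We may therefore argue as if the sample were infinite. Then $(n/2)P_n$ is a Poisson process with intensity $(n/2)f$.

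Fix $g^*\in\mathcal G$ and put $\nu=P_n-P$. Define

$$G=\{f\le2|g^*|\},\qquad G_h=G\cap\{|g^*|\le h\}.$$

For a dyadic cube $Q$, let $\lambda_{Q,h}=(n/2)P(Q\cap G_h)$ and

$$\xi_{Q,h}=\frac n2\sup_{\pi}\Big|\int_{Q\cap G_h}\operatorname{sign}(\pi-g^*)\,d\nu\Big|,$$

where $\pi$ ranges over the elements of $\mathcal V$ with rational coefficients.

**Lemma 1.** *For all $h$ and $j$,*

$$\sum_{Q\in\mathcal D_j}\mathbb E(\xi_{Q,h}-2)_+^4\le C_0Um,\qquad\text{where } U=nh2^{-jd},\quad m=nm_h(f),$$

*and $C_0$ depends only on $d$ and $k$.*

*Proof.* Drop the indices, and let $N'$ be the number of points in $Q\cap G_h$. It is Poisson with mean $\lambda$. We claim that $\mathbb E(\xi-2)_+^4\lesssim\lambda^2$.

If $\lambda\le1$, then $\xi\le N'+1$ and $\mathbb E(N'-1)_+^4\lesssim\lambda^2$.

Suppose $\lambda>1$. Since $g^*$ is fixed, the sets $\{\pi>g^*\}$ form a VC class of dimension at most $\dim\mathcal V$, and so do the sets $\{\pi<g^*\}$. For $\ell$ independent observations, the supremum of the centered counts over such a class has fourth moment $O(\ell^2)$ [vdVW96, Theorems 2.6.7 and 2.14.1]. Conditioning on $N'$ gives

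$$\mathbb E\xi^4\lesssim\mathbb EN'^2+\mathbb E(N'-\lambda)^4\lesssim\lambda^2 .$$

This proves the claim. Finally, $f\le2h$ on $G_h$, so the Cauchy–Schwarz inequality gives

$$\sum_{Q\in\mathcal D_j}\lambda_{Q,h}^2\le n^22^{-jd}\int f^21_{f\le2h}\le4Um.\qquad\square$$

**Lemma 2.** *There are a constant $\kappa=\kappa(d,k)$ and a random variable $Z\ge0$ with $\mathbb EZ\lesssim\|f-g^*\|_1+\varepsilon_n(f)$ such that, for all $g\in\mathcal G$,*

$$\Big|\int\operatorname{sign}(g-g^*)\,d\nu\Big|\le\tfrac14\|f-g\|_1+\kappa\operatorname{pen}(g)+Z .$$

*Proof.* We have the telescoping identity

$$\operatorname{sign}(g-g^*)=\operatorname{sign}(-g^*)+\sum_{Q\in\mathcal Q}\big[\operatorname{sign}(\pi_Q-g^*)-\operatorname{sign}(\pi_Q^--g^*)\big]1_Q .$$

The term indexed by $Q$ vanishes where $|g^*|>h_Q$. Integrating over $G$ and over its complement, we obtain

$$\Big|\int\operatorname{sign}(g-g^*)\,d\nu\Big|\le Z_0+\frac4n\sum_{Q\in\mathcal Q}\xi_{Q,h_Q}, \tag{3}$$

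where

$$Z_0=(P_n+P)(G^c)+\Big|\int_G\operatorname{sign}(g^*)\,d\nu\Big|.$$

On $G^c$ we have $f\le2|f-g^*|$. Hence $\mathbb EZ_0\le4\|f-g^*\|_1+\sqrt{2/n}$.

Fix $h$ and $j$, and let $U,m$ be as in Lemma 1. For a power of two $\tau\ge\tau_0:=\max\{1,\sqrt U\}$, put

$$S_\tau=\sum_{Q\in\mathcal D_j}(\xi_{Q,h}-2-\tau)_+,\qquad Z_{h,j,\tau}=\big(S_\tau-2C_0Um/\tau^3\big)_+ .$$

The terms of $S_\tau$ are independent. Lemma 1 thus gives $\mathbb ES_\tau\le C_0Um/\tau^3$ and $\operatorname{Var}S_\tau\le C_0Um/\tau^2$. Using $(x-y)_+\le x^2/y$ for $y>0$, we deduce

$$\mathbb EZ_{h,j,\tau}\le\min\{C_0Um/\tau^3,\ \tau\}.$$

Summing over $\tau$ yields

$$\sum_\tau\mathbb EZ_{h,j,\tau}\lesssim\min\{(Um)^{1/4},\ Um/\tau_0^3\}.$$

We now sum over $j$, so that $U$ runs through a geometric sequence. If $m\ge1$, we use the first bound for $U\le m$ and the second for $U>m$, and get $O(\sqrt m)$. If $m<1$, the second bound alone gives $O(m)$. Therefore $Z_1=n^{-1}\sum_{h,j,\tau}Z_{h,j,\tau}$ satisfies $\mathbb EZ_1\lesssim\varepsilon_n(f)$.

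Consider $g\in\mathcal G$ and a pair $(h,j)$ with $k_{h,j}\ge1$. Take the smallest power of two $\tau\ge\max\{\tau_0,(Um/k_{h,j})^{1/4}\}$. The sum of the $\xi_{Q,h}$ over the $k_{h,j}$ corresponding cubes is at most

$$k_{h,j}(2+\tau)+2C_0Um/\tau^3+Z_{h,j,\tau}\lesssim k_{h,j}(1+\sqrt U)+k_{h,j}^{3/4}(Um)^{1/4}+Z_{h,j,\tau}.$$

It follows that

$$\frac4n\sum_{Q\in\mathcal Q}\xi_{Q,h_Q}\le C_1\Big[\sum_{Q\in\mathcal Q}\Big(\frac1n+\sqrt{\frac{h_Q|Q|}n}\Big)+\sum_hA_h(g)\,m_h(f)^{1/4}+Z_1\Big].$$

By (1) and Young's inequality,

$$C_1A_h(g)m_h(f)^{1/4}\le2C_1A_h(g)m_h(g)^{1/4}+\tfrac1{16}m_h(f-g)+C_2A_h(g)^{4/3}.$$

Since $\sum_hm_h(f-g)\le4\|f-g\|_1$, the lemma follows from (3) with $Z=Z_0+C_1Z_1$. $\square$

We can now conclude. For $g\in\mathcal G$,

$$T(g,g^*)=\int\operatorname{sign}(g^*-g)\,d\nu+\int\operatorname{sign}(g^*-g)(f-g^*)+\tfrac12\|g-g^*\|_1 .$$

Put $W=Z+\frac32\|f-g^*\|_1$. Lemma 2 and the triangle inequality give

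$$T(g,g^*)+\kappa\operatorname{pen}(g)\ge\tfrac14\|f-g\|_1-W .$$

As $T$ is antisymmetric, this implies $\operatorname{crit}(g^*)\le\kappa\operatorname{pen}(g^*)+W$. It also implies

$$\operatorname{crit}(\hat f)\ge\tfrac14\|f-\hat f\|_1-W-\kappa\operatorname{pen}(g^*).$$

Hence $\frac14\|f-\hat f\|_1\le2\kappa\operatorname{pen}(g^*)+2W+1/n$. We take expectations and then the infimum over $g^*$. $\square$

### 4.2. Proof of Theorem 7

We construct a good candidate. Cubes lying in an orthant on which $f=0$ almost everywhere are discarded.

**Step 1: heights.** Let $\pi_Q$ be a best approximation of $f$ from $\mathcal V$ in $\mathbb L^q(Q)$. All quasi-norms on $\mathcal V$ are equivalent, so $\sup_Q|\pi_Q|\le C_3M_Q$, where

$$M_Q=\sup_{Q'\supset Q}\Big(\frac1{|Q'|}\int_{Q'}f^q\Big)^{1/q}\le\frac1{|Q|}$$

and $Q'$ ranges over dyadic cubes. Let $h_Q$ be the smallest height larger than $C_3M_Q$. It can only increase when one passes to a subcube, and it tends to $0$ along increasing cubes.

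Let $\Omega_h$ be the union of the cubes of height $h$. On $\Omega_h$, the dyadic maximal function of $f^q$ is at least $(h/(2C_3))^q$. Its weak type inequality gives, for some $c>0$,

$$h|\Omega_h|\lesssim h^{1-q}\int_{f>ch}f^q\lesssim\mu_h . \tag{4}$$

**Step 2: increments.** Let $Q^+$ be the dyadic parent of $Q$, and put

$$u_Q=(\pi_Q-\pi_{Q^+})1_Q,\qquad b_Q=\|u_Q\|_1\le2h_Q|Q|.$$

At a Lebesgue point $x$ of $f$, the value $\pi_Q(x)$ tends to $f(x)$ as $Q\ni x$ shrinks, and to $0$ as $Q$ grows. Hence $f=\sum_Qu_Q$ almost everywhere, the terms being ordered by size.

Write $e_p(Q)=\inf_{\pi\in\mathcal V}\|f-\pi\|_{\mathbb L^p(Q)}$. The equivalence of quasi-norms and Jensen's inequality give $b_Q\lesssim|Q|^{1-1/p}e_p(Q^+)$. We use Whitney's inequality in its summed form, valid for $0<p\le\infty$ (see [DP88]):

$$\big\|(e_p(Q))_{Q\in\mathcal D_j}\big\|_{\ell^p}\lesssim\omega_k(f,2^{-j})_p .$$

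It shows that $w_j=2^{jds}\|(b_Q)_{Q\in\mathcal D_j}\|_{\ell^p}$ satisfies

$$\|w\|_{\ell^r}\lesssim|f|_{\alpha,p,r}\quad\text{for every } r\in(0,\infty]. \tag{5}$$

Define $w_{h,j}$ in the same way, using only the cubes of height $h$, and let $\rho_h=\sup_jw_{h,j}$. Then $\sup_h\rho_h\le\sup_jw_j$. For $p\le r<\infty$,

$$\sum_h\rho_h^r\le\sum_j\Big(\sum_hw_{h,j}^p\Big)^{r/p}=\sum_jw_j^r .$$

This proves the assertion on $\rho$.

**Step 3: approximation error.** Any finite family $\mathcal Q$, with these polynomials and heights, defines a candidate $g$. The polynomials can be made rational with an arbitrarily small change of $\|f-g\|_1$ and $\operatorname{pen}(g)$.

For almost every $x$, $f(x)-g(x)$ is the sum of the $u_Q(x)$ over the cubes containing $x$ that are smaller than every cube of $\mathcal Q$ containing $x$. Among these, the cubes of a given height $h$ are consecutive. Their contribution telescopes, and is at most $2h1_{\Omega_h}(x)$ in absolute value. By (4),

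$$\|f-g\|_1\lesssim\sum_h\min\Big\{\mu_h,\sum_{Q\notin\mathcal Q,\ h_Q=h}b_Q\Big\}. \tag{6}$$

**Step 4: choice of the cubes of height $h$.** If $\rho_h=0$, we keep no cube, at no cost. Otherwise, put

$$m=n\mu_h,\qquad\beta=n\rho_h(nh)^{-s},\qquad U_*=(m^{1/p}/\beta)^{1/(a+1/2)},\qquad E=m/\sqrt{U_*}.$$

A direct computation shows that

$$E/n=\mu_h^{1-t}(\rho_hh^{-s})^{1/(2a+1)}n^{-a/(2a+1)}.$$

If $U_*\le1$, we keep no cube. The contribution to (6) is at most $\mu_h=\min\{m,E\}/n$.

Suppose $U_*>1$. For a level $j$, put $U=nh2^{-jd}$ and $x=U/U_*$. By (4), there are $O(m/U)$ cubes of height $h$ at this level. The numbers $nb_Q$ attached to them are at most $2U$, and their $\ell^p$ norm is at most

$$\beta U^s=(m/U_*)^{1/p}\sqrt{U_*}\,x^s .$$

We distinguish three cases.

* If $x\ge1$, we keep all these cubes. Then $k_{h,j}(1+\sqrt U)\lesssim Ex^{-1/2}$ and $k_{h,j}^{3/4}(Um)^{1/4}\lesssim Ex^{-1/2}$.
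* If $x<1$ and $p\ge1$, we keep none. By Hölder's inequality, $\sum nb_Q\lesssim(m/U)^{1-1/p}\beta U^s=Ex^a$.
* If $x<1$ and $p<1$, we keep those with $nb_Q>\sqrt{U_*}\,x^{1/4}$. As $s\ge0$, we have $k_{h,j}\le(m/U_*)x^{-p/4}$, and the sum of the discarded $nb_Q$ is at most $Ex^{(1-p)/4}$. A cube can be kept only if $2U>\sqrt U$, that is, $U>1/4$. Hence $k_{h,j}(1+\sqrt U)\lesssim Ex^{1/4}$ and $k_{h,j}^{3/4}(Um)^{1/4}\le Ex^{1/16}$.

Only finitely many cubes of height $h$ are kept, and all these bounds are geometric in $j$. Consequently, each of the quantities

$$\sum_{Q\notin\mathcal Q,\ h_Q=h}b_Q,\qquad\sum_{Q\in\mathcal Q,\ h_Q=h}\Big(\frac1n+\sqrt{\frac{h|Q|}n}\Big),\qquad A_h(g)\mu_h^{1/4}$$

is $O(E/n)$. Since $E\le m$, we also have $A_h(g)^{4/3}\lesssim(E/n)(E/m)^{1/3}\le E/n$.

**Step 5: conclusion.** We apply Step 4 to a finite set of heights and keep no cube for the others. As $\sum_h\mu_h<\infty$, the cost of these other heights in (6) is arbitrarily small. By (1) and Young's inequality,

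$$A_h(g)m_h(g)^{1/4}\lesssim A_h(g)\mu_h^{1/4}+A_h(g)^{4/3}+m_h(f-g),$$

and $\sum_hm_h(f-g)\le4\|f-g\|_1$. Theorem 6 and the inequality $m_h(f)\le\mu_h$ now give (2). $\square$

### 4.3. Preliminaries on the critical line

In Sections 4.3 to 4.5, we have $s=0$ and take $q=p$. Then

$$t=\frac1{2-p},\qquad\gamma_0=1-t=(1-p)t,\qquad\frac1{2a+1}=pt=1-2\gamma_0 .$$

Since $\min\{\mu,\sqrt{\mu/n}\}\le(\mu/n)^{\gamma_0}\mu^{pt}$, inequality (2) becomes

$$\mathbb E\|\hat f-f\|_1\lesssim\sum_h\min\big\{\mu_h,\ (\mu_h/n)^{\gamma_0}\bar\rho_h^{\,pt}\big\},\qquad\bar\rho_h=\rho_h+\mu_h . \tag{7}$$

Splitting the integral that defines $\mu_h$ according to the value of $f$ gives

$$\mu_h\lesssim\sum_{h'}h'|\{f>h'\}|\min\{h'/h,\ (h/h')^{1-p}\}.$$

Convolution with a geometrically decaying sequence is bounded on every $\ell^r$, $r>0$. We use this fact repeatedly. Here it yields

$$\|\mu\|_{\ell^\theta}\lesssim\|f\|_{1,\theta}. \tag{8}$$

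The first assertion of the next lemma is a known embedding (see [HS09]). We include its short proof.

**Lemma 3.**

1. *For $r<1$, $\|f\|_{1,r}\lesssim|f|_{\alpha,p,r}$.*
2. *If $f\in\mathcal W^\alpha_{p,r}(R)$ with $r<\infty$, then $\|f\|_p+|f|_{\alpha,p,r}\lesssim1$. Moreover, the numbers $T_i=\sum_{h\ge2^i}\mu_h$ satisfy $\sum_{i\ge1}T_i^r\lesssim1$.*

*Proof.* Suppose that $f=\sum_jF_j$ with

$$\|F_j\|_\infty\lesssim2^{jd}w_j,\qquad\|F_j\|_p\lesssim2^{-j\alpha}w_j . \tag{9}$$

Put $f_J=\sum_{j<J}F_j$. By the subadditivity of $\|\cdot\|_p^p$ and convolution, there is a sequence $\tilde w$ such that $\|\tilde w\|_{\ell^r}\lesssim\|w\|_{\ell^r}$ and

$$\|f_J\|_\infty\le2^{Jd}\tilde w_J,\qquad\|f-f_J\|_p\le2^{-J\alpha}\tilde w_J . \tag{10}$$

For the first assertion, take $F_j=\sum_{Q\in\mathcal D_j}u_Q$ and $w$ as in (5). The decreasing rearrangement $f^\downarrow$ of $f$ satisfies

$$f^\downarrow(2^{-Jd})\le\|f_J\|_\infty+2^{Jd/p}\|f-f_J\|_p\le2\cdot2^{Jd}\tilde w_J .$$

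The $\ell^r$ norm of $(2^{-Jd}f^\downarrow(2^{-Jd}))_{J\in\mathbb Z}$ is a standard equivalent form of $\|f\|_{1,r}$, so the assertion follows.

For the second, let $F_j$, $j\ge-1$, be the wavelet components of $f$, and let $w_j=2^{-jd/2}\|\beta_j\|_{\ell^p}$. The series converges to $f$ in $\mathbb L^1$, and (9) holds. As the wavelets are of class $C^k$,

$$\omega_k(F_j,x)_p\lesssim2^{-j\alpha}w_j\min\{1,2^jx\}^k .$$

Summing $p$-th powers over $j$ gives $\|f\|_p+|f|_{\alpha,p,r}\lesssim\|w\|_{\ell^r}\le R$.

We now use positivity. For $J\ge0$, we have $\int f_J=1$ and $(f_J-f)_+\le\|f_J\|_\infty$. Since $\alpha p=d(1-p)$, (10) gives

$$\|f-f_J\|_1=2\int(f_J-f)_+\le2\|f_J\|_\infty^{1-p}\|f-f_J\|_p^p\le2\tilde w_J .$$

Thus $\int(f-y_J)_+\le2\tilde w_J$, where $y_J=\|f_J\|_\infty\lesssim2^{Jd}$. Separating the sets $\{f>2y_J\}$ and $\{f\le2y_J\}$, we get

$$T_i\lesssim\int f\min\{1,2^{-i}f\}\lesssim\tilde w_J+2^{Jd-i}.$$

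The choice $J=\lfloor i/(2d)\rfloor$ ends the proof. $\square$

### 4.4. Proof of Theorem 1 and Corollary 2

If $r<p$, then $1-p\theta/r<1-\theta$, so $\gamma=\gamma_0$. The class is contained in the one with $r=\theta=p$, which has the same exponent. We may thus assume $r\ge p$.

By (8) and Theorem 7, $\|\mu\|_{\ell^\theta}\lesssim1$ and $\|\bar\rho\|_{\ell^r}\lesssim1$. Put $z=\gamma/\gamma_0\in(0,1]$. We bound each minimum in (7) by the geometric mean of its arguments with weights $1-z$ and $z$:

$$\mathbb E\|\hat f-f\|_1\lesssim n^{-\gamma}\sum_h\mu_h^{1-zt}\bar\rho_h^{\,zpt}.$$

By Hölder's inequality, the sum is bounded as soon as $(1-zt)/\theta+zpt/r\ge1$. Since $zt=\gamma/(1-p)$, this condition reads $\gamma\le(1-p)(1-\theta)/(1-p\theta/r)$. This proves Theorem 1.

Corollary 2 follows by taking $\theta=r$ and applying the first assertion of Lemma 3. $\square$

### 4.5. Proof of Theorem 3

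Replacing $r$ by $\max\{r,p\}$ enlarges the class and does not change the claimed rate, so we assume $r\ge p$. Lemma 3, (8) and $\sum_h\mu_h\lesssim1$ give $\|\bar\rho\|_{\ell^r}\lesssim1$. For $h\le1$, we have $\mu_h\le h^{1-p}\int f^p$. These heights therefore contribute $O(n^{-\gamma_0})$ to (7).

We group the other heights into the blocks $\mathbb H_l=\{2^i:\ 2^l\le i<2^{l+1}\}$, $l\ge0$, and put

$$x_l=2^l\,T_{2^l}^r,\qquad y_l=\sum_{h\in\mathbb H_l}\bar\rho_h^{\,r}.$$

Both sequences have bounded sums. For $(x_l)$, this follows from Lemma 3 and the monotonicity of $(T_i)$.

Since $\gamma_0+pt/r\le1$ and $\gamma_0+pt=t$, Hölder's inequality bounds the contribution of $\mathbb H_l$ to (7) by

$$\min\Big\{2^{-l/r}x_l^{1/r},\ n^{-\gamma_0}\,2^{lt(1-1/r)}\,x_l^{\gamma_0/r}\,y_l^{pt/r}\Big\}.$$

If $r<1$, the second bound sums to $O(n^{-\gamma_0})$.

If $r=1$, the first bound contributes $O(1/n)$ for $l>\log_2n$. For the other blocks, Hölder's inequality gives

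$$\sum_{l\le\log_2n}x_l^{\gamma_0}y_l^{pt}\lesssim(\log n)^{1-t}=(\log n)^{\gamma_0}.$$

If $r>1$, we use the second bound when $2^l\le n^{r(1-p)/(r+1-p)}$ and the first one otherwise. Both geometric sums are $O(n^{-(1-p)/(r+1-p)})$. $\square$

### 4.6. Proof of Theorem 4

We apply Theorem 7 with $q=\theta/2$, and use $\rho_h\lesssim1$.

Since $s>0$, the ball is bounded in $\mathbb L^{1+\varepsilon}$ for some $\varepsilon\in(0,1)$, by the classical embedding. Hence $\mu_h\lesssim h^{-\varepsilon}$, and the heights $h>1$ contribute $O(n^{-a/(2a+1)})$ to (2).

For $h\le1$, write $\mu_h=c_hh^{1-\theta}$. Summing under the integral gives $\sum_hc_h\lesssim\int f^\theta\le M$. The terms $\sqrt{\mu_h/n}$ thus sum to $O(n^{-1/2})$, and it remains to bound

$$\sum_{h\le1}\min\Big\{c_hh^{1-\theta},\ c_h^{1-t}h^{(1-t)(\theta_0-\theta)}n^{-a/(2a+1)}\Big\}.$$

If $\theta<\theta_0$, the second argument sums to $O(n^{-a/(2a+1)})$.

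Otherwise, let $h_n=n^{-a/(a+1-\theta/p)}$. We use the first argument for $h\le h_n$, which gives $O(h_n^{1-\theta})$, and the second for $h>h_n$. If $\theta>\theta_0$, the latter sum is geometric and is also $O(h_n^{1-\theta})$. If $\theta=\theta_0$, then $h_n^{1-\theta}=n^{-a/(2a+1)}$ and there are $O(\log n)$ heights in $(h_n,1]$. Hölder's inequality bounds the sum of their $c_h^{1-t}$ by $O((\log n)^t)$. $\square$

## A. Proof of Proposition 5

We use Assouad's lemma in the following form (see [Sar23, Lemma 31]). Consider densities indexed by a hypercube, whose coordinates act on disjoint sets. Suppose that flipping the $i$-th coordinate changes the density by $\eta_i$ in $\mathbb L^1$, and by at most $1/(2n)$ in squared Hellinger distance. Then the minimax $\mathbb L^1$ risk is at least a constant times $\sum_i\eta_i$.

### A.1. A family of densities

Let $C_1,\dots,C_L$ be disjoint cubes that do not meet $[-1,0]^d$, with sides $\ell_b$. Let $\delta_b>0$ satisfy $\sum_b\delta_b\le1$, and let $K_b\ge1$ be powers of $2^d$. We assume that the $\ell_b$ are distinct powers of two, and that the numbers $\ell_bK_b^{-1/d}$ are also distinct. Put

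$$\zeta_b=\min\Big\{\frac{\delta_b}{K_b},\ \sqrt{\frac{\delta_b}{K_bn}}\Big\}.$$

**Lemma 4.** *Let $p<1$ and $d(1/p-1)\le\alpha<k$. There is a family of densities with minimax risk $\gtrsim\sum_bK_b\zeta_b$, all of which satisfy*

$$f\lesssim1_{[-1,0]^d}+\sum_b\delta_b\ell_b^{-d}1_{C_b}, \tag{11}$$

$$|f|_{\alpha,p,r}\lesssim1+\big\|(\delta_b\ell_b^{-ds})_b\big\|_{\ell^r}+\big\|(\zeta_bK_b^{1/p+s}\ell_b^{-ds})_b\big\|_{\ell^r}. \tag{12}$$

*If moreover $s=0$, $C_b=[2^{-b},2^{1-b})^d$ and $K_b=K$, they belong to $\mathcal W^\alpha_{p,r}(R)$ with*

$$R\lesssim1+\Big\|\Big(\sum_{b\ge j}\delta_b\Big)_{j\ge1}\Big\|_{\ell^r}+K^{1/p}\|\zeta\|_{\ell^r}. \tag{13}$$

*Proof.* Let $\varphi,\psi$ be smooth functions with compact support in $(0,1)^d$. We take for $\varphi$ a density that is positive on $[1/4,3/4]^d$, and require $\int\psi=0$ and $\|\psi\|_1=1$. For a cube $C$, let $\varphi_C$ and $\psi_C$ be their copies on $C$, rescaled so as to preserve the $\mathbb L^1$ norm.

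Split the central cube of $C_b$ with side $\ell_b/2$ into $K_b$ equal cubes $C_{b,i}$. For signs $\sigma_{b,i}$, set

$$f_\sigma=\Big(1-\sum_b\delta_b\Big)\varphi_{[-1,0]^d}+\sum_b\delta_b\varphi_{C_b}+c\sum_{b,i}\sigma_{b,i}\zeta_b\psi_{C_{b,i}}.$$

We have $K_b\zeta_b\le\delta_b$. For a small constant $c$, the last sum is therefore at most half the preceding one in absolute value. Thus $f_\sigma$ is a density satisfying (11).

Flipping $\sigma_{b,i}$ changes $f_\sigma$ by $2c\zeta_b$ in $\mathbb L^1$. The squared Hellinger distance is $O(c^2\zeta_b^2K_b/\delta_b)=O(c^2/n)$. For small $c$, Assouad's lemma gives the risk bound.

If $u$ is a copy of $\varphi$ or $\psi$ on a cube of side $\ell$, then

$$2^{j\alpha}\omega_k(u,2^{-j})_p\lesssim\ell^{-ds}\min\big\{(2^j\ell)^\alpha,\ (2^j\ell)^{\alpha-k}\big\}.$$

We add the $p$-th powers of these bounds. Since the scales are distinct within each of the two sums, convolution gives (12).

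For (13), consider the contribution of such a $u$ to $2^{-jd/2}\|\beta_j\|_{\ell^p}$.

* If $2^j\ell\ge1$, the function meets $O((2^j\ell)^d)$ wavelets. Their vanishing moments give a contribution $O((2^j\ell)^{\alpha-k})$.
* If $2^j\ell<1$ and $u$ is a copy of $\psi$, it meets $O(1)$ wavelets. These are Lipschitz and $\int\psi=0$, so the contribution is $O(2^j\ell)$.
* The functions $\varphi_{C_b}$ with $b>j$ are all supported in $[0,2^{-j}]^d$. Together they meet $O(1)$ wavelets, and the contribution of $\sum_{b>j}\delta_b\varphi_{C_b}$ is $O(\sum_{b>j}\delta_b)$.

The level $j=-1$ contributes $O(1)$. Adding $p$-th powers and using convolution again, we obtain (13). $\square$

### A.2. The critical line

We take $C_b=[2^{-b},2^{1-b})^d$ and $K_b=K$. The densities are then supported in $[-1,1]^d$, so $\|f\|_p\lesssim1$. If all the $\delta_b$ equal $\delta$, (11) gives $\|f\|_{1,\theta}\lesssim1+\delta L^{1/\theta}$. Below, $K$ is a power of $2^d$ of the indicated order.

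*The rate $n^{-\gamma_0}$.* Take $L=1$, $\delta_1=1$ and $K\asymp n^{p/(2-p)}$. Then $K^{1/p}\zeta_1\asymp1$, so all the norms are bounded. The risk is $\gtrsim\sqrt{K/n}\asymp n^{-\gamma_0}$.

*The second exponent of Theorem 1.* Take

$$L=\big\lceil n^{(1-p)/(1/\theta-p/r)}\big\rceil,\qquad\delta_b=\delta=L^{-1/\theta},\qquad K\asymp n\delta .$$

Since $\theta\le r$, we have $n\delta\gtrsim1$ and $\delta L^{1/r}\le1$. Moreover, $\zeta_b\asymp1/n$ and $L^{1/r}K^{1/p}/n\asymp1$. Hence (12) and $\|f\|_{1,\theta}$ are bounded. The risk is

$$\gtrsim L\delta\asymp n^{-(1-p)(1-\theta)/(1-p\theta/r)}.$$

The case $\theta=r$ gives the lower bound for Corollary 2.

*Wavelet balls with $1<r<\infty$.* Take

$$L=\big\lceil n^{r(1-p)/(r+1-p)}\big\rceil,\qquad\delta_b=\delta=L^{-1-1/r},\qquad K\asymp n\delta\asymp n^{pr/(r+1-p)}.$$

The tail sums in (13) are at most $L^{-1/r}$ and vanish for $j>L$. Again, $\zeta_b\asymp1/n$ and $L^{1/r}K^{1/p}/n\asymp1$. The risk is $\gtrsim L^{-1/r}\asymp n^{-(1-p)/(r+1-p)}$.

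*Wavelet balls with $r=1$.* Put $n'=n/\log n$ and take

$$L=\lfloor n'^{\,\gamma_0}\rfloor,\qquad\delta_b=\frac1{b^2\log n},\qquad K\asymp n'^{\,p/(2-p)}.$$

Then $K\lesssim n\delta_b$ for all $b\le L$, so $\zeta_b\asymp\sqrt{\delta_b/(Kn)}$. Both $K^{1/p}\zeta_b$ and $\sum_{b'\ge b}\delta_{b'}$ are $O(1/(b\log n))$, and (13) is bounded. The risk is

$$\gtrsim\sqrt{\frac K{n\log n}}\ \sum_{b\le L}\frac1b\asymp\Big(\frac{\log n}n\Big)^{\gamma_0}.$$

This completes the proof of the first assertion.

*No convergence.* Take $L=n$, $\delta_b=1/n$ and $K=1$. Then (12) is bounded for $r\ge1$, (13) is bounded for $r=\infty$, and $\sum_bK\zeta_b=1$. This proves the second assertion.

### A.3. The case $\alpha=d(1-p)/(2p-1)$

The upper bound is Theorem 4 with $\theta=p$.

For the lower bound, take disjoint cubes of volumes $V_b=2^{dvb}$, where $v$ is a large fixed integer. Let $L$ be the largest integer such that $V_L\le n^{p/2}$, so that $L\asymp\log n$. Put

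$$\delta_b=L^{-1/p}V_b^{1-1/p},\qquad K_b\asymp V_b^{1/p-1}(nL^{1/p})^{2p-1}.$$

For large $n$, we have $\sum_b\delta_b\le1$ and $K_b\le n\delta_b$. The ratio $V_b/K_b$ is, up to bounded factors, proportional to $V_b^{2-1/p}$. Since $p>1/2$, the scales are distinct when $v$ is large enough.

By (11),

$$\int f^p\lesssim1+\sum_b\delta_b^pV_b^{1-p}=2 .$$

Moreover, $\delta_bV_b^{-s}\le1$. Using $1/p+s-1/2=1/(2(2p-1))$, we find

$$\zeta_bK_b^{1/p+s}V_b^{-s}=K_b^{1/(2(2p-1))}\sqrt{\delta_b/n}\;V_b^{-s}\asymp1 .$$

Hence (12) is bounded for $r=\infty$. The minimax risk is therefore at least of order

$$\sum_b\sqrt{K_b\delta_b/n}\asymp L^{2-1/p}\,n^{-(1-p)},$$

which proves the third assertion. $\square$
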